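# On Fair Representations With A Point-Wise Statistical Parity Constraint: A Short Proof By Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent who turns data $X$ into a representation $Y$ for a task $T$, subject to a rate constraint $I(X;Y)\le r$ and a point-wise $\chi^2$ parity constraint of level $\epsilon$ on a sensitive attribute $S$. The main theorem of Zamani, Özgür and Skoglund states that, when $\epsilon$ is below two thresholds $c_1$ and $c_2$, the optimal utility $g$ is approximated by the value $P_2$ of a quadratic problem.

We give a short proof that uses no Taylor expansion. It consists of one norm bound, Jensen's inequality and a rescaling. It needs only the threshold $c_2$ and yields $(1-\epsilon/c_2)^2P_2\le g\le(1-\epsilon/c_2)^{-2}P_2$ for every rate. We also recover the singular value bounds on $P_2$. A numerical example shows that the resulting error order $\epsilon^3$ cannot be improved.

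## I. Introduction

An agent observes data $X$ and releases a representation $Y$, from which a task variable $T$ is to be inferred. The data are correlated with a sensitive attribute $S$, and the agent sees neither $S$ nor $T$. The representation must be compressed. It must also be fair, in the sense that no single outcome of $Y$ moves the distribution of $S$ by much.

Zamani, Özgür and Skoglund [1] reduce this design problem to a quadratic one [1, Theorem 1], following the local approach of [2], [3]. They then bound the quadratic problem by singular values [1, Theorem 2]. Their reduction expands $I(X;Y)$ and $I(T;Y)$ separately and estimates a radius of convergence for each. This leaves an error term inside the rate constraint, which is neglected in [1, Remark 5].

**Prior works on fairness mechanism design:** Fair representations go back to [4]. Compressed representations are designed under perfect demographic parity in [5] and under a bound on $I(S;Y)$ in [6]. The point-wise constraint of [1] is combined with equalized odds in [7].

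**Prior works on privacy mechanism design:** The point-wise $\chi^2$ constraint comes from [8], whose main problem has no rate constraint. We take from [8] the perturbation coordinates, the norm bound behind $c_2$, and the reading of the quadratic objective as a $\chi^2$-information.

The closest later work is [9], on $\chi^2$-utility under an $\alpha$-lift constraint, again without a rate constraint. It compares mutual information with $\chi^2$-information through a third-order Taylor remainder [9, Eq. (1)]. It also shrinks a perturbation to restore feasibility, as we do. Comparing two divergences by convexity on the range of the likelihood ratio is a known device, due to Dragomir [10]; see also [11], [12].

**Contributions:** We simplify the proof of the reduction in three ways.

1. The task needs no separate estimate. Its likelihood ratios are averages of those of the data, so the second radius computation and the threshold $c_1$ disappear.
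2. Jensen's inequality replaces both expansions, so there are no remainders to track.
3. The resulting comparison is multiplicative. One rescaling therefore maps each feasible set into the other, and proves both directions at once.

The argument also controls the error neglected in [1, Remark 5]. No proof below relies on a cited result.

## II. System Model and Problem Formulation

Let $S,X,T$ take values in finite alphabets, with strictly positive marginal vectors $P_S,P_X,P_T$. The matrices $P_{S|X}$ and $P_{T|X}$ have the conditional distributions as columns. As in [1], $P_{S|X}$ is invertible, and we take $|\mathcal S|=|\mathcal X|\ge2$. We write $[a]$ for the diagonal matrix with diagonal $a$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Square roots of vectors are entry-wise, logarithms are natural, and $\epsilon,r>0$.

A mechanism is a kernel $P_{Y|X}$ with discrete output, where $S-X-Y$ and $T-X-Y$ are Markov chains. Outputs of probability zero are discarded. We call the mechanism *fair* if

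$$\chi^2(P_{S|y};P_S)=\sum_s\frac{(P_{S|y}(s)-P_S(s))^2}{P_S(s)}\le\epsilon^2\quad\text{for all }y.\tag{1}$$

The design problem is

$$g\triangleq\sup\{I(T;Y):\ P_{Y|X}\text{ fair},\ I(X;Y)\le r\}.\tag{2}$$

To state the quadratic problem, let $P_{X|X}$ be the identity matrix and put

$$W_Z\triangleq[\sqrt{P_Z}]^{-1}P_{Z|X}P_{S|X}^{-1}[\sqrt{P_S}],\qquad Z\in\{X,T\}.$$

These are the matrices $W^{X;Y}$ and $W^{T;Y}$ of [1]. We call a family $(p_y,L_y)_y$ *admissible* if $p$ is a strictly positive probability vector and

$$L_y\perp\sqrt{P_S},\qquad\sum_yp_yL_y=0,\qquad\|L_y\|\le1.\tag{3}$$

The quadratic problem is

$$P_2\triangleq\sup\Big\{\tfrac12\epsilon^2\sum_yp_y\|W_TL_y\|^2:\ (p_y,L_y)_y\text{ admissible},\ \tfrac12\epsilon^2\sum_yp_y\|W_XL_y\|^2\le r\Big\}.\tag{4}$$

The two thresholds of [1] are

$$c_1=\frac{\min_tP_T(t)}{\sigma_{\max}(P_{T|X}P_{S|X}^{-1})\sqrt{\max_sP_S(s)}},\qquad c_2=\frac{\sigma_{\min}(P_{S|X})\min_xP_X(x)}{\sqrt{\max_sP_S(s)}}.$$

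Theorem 1 of [1] asserts that $g\simeq P_2$ for $\epsilon<\min\{c_1,c_2\}$, where $\simeq$ suppresses terms that are $o(\epsilon^2)$.

**Remark 1.** Equation (1) of [1] is printed with $P_S(s)^2$ in the denominator. The results there use the standard $\chi^2$-divergence written above; see [1, Eq. (7)].

## III. Main Results

We first compare the two problems and then bound $P_2$. In the two lemmas and Theorem 1, we assume $\epsilon<c_2$ and write

$$\theta\triangleq1-\frac{\epsilon}{c_2}\in(0,1),\qquad Q(Z;Y)\triangleq\frac12\sum_yP_Y(y)\,\chi^2(P_{Z|y};P_Z).$$

A fair mechanism defines a family through $p_y=P_Y(y)$ and $P_{S|y}=P_S+\epsilon[\sqrt{P_S}]L_y$. This family is admissible: the conditions in (3) say that the posteriors sum to one, average to $P_S$, and satisfy (1). The Markov chains give $P_{Z|y}=P_{Z|X}P_{S|X}^{-1}P_{S|y}$ for $Z\in\{X,T\}$. Hence

$$P_{Z|y}=P_Z+\epsilon[\sqrt{P_Z}]W_ZL_y,\qquad Q(Z;Y)=\tfrac12\epsilon^2\sum_yp_y\|W_ZL_y\|^2.\tag{5}$$

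**Lemma 1.** *Every admissible family comes from exactly one fair mechanism, and this mechanism satisfies $\theta\le P_{Y|X}(y|x)/p_y\le1/\theta$.*

*Proof.* By (5) with $Z=X$ and Bayes' rule, the only candidate is

$$P_{Y|X}(y|x)=p_y\,(1+h_y(x)),\qquad h_y=\epsilon[P_X]^{-1}P_{S|X}^{-1}[\sqrt{P_S}]L_y .$$

The norms of the three matrices multiply to $1/c_2$, so $|h_y(x)|\le\epsilon/c_2=1-\theta$. Thus $1+h_y(x)\in[\theta,2-\theta]\subset[\theta,1/\theta]$. Since $\sum_yp_yh_y=0$, the candidate is a kernel. It gives $P_{S,Y}(\cdot,y)=p_y(P_S+\epsilon[\sqrt{P_S}]L_y)$, whose entries sum to $p_y$. It therefore has the prescribed family and is fair. ∎

By (5) and Lemma 1, problem (4) is exactly problem (2) with $I$ replaced by $Q$ in both places.

**Lemma 2.** *Every fair mechanism satisfies $\theta\,Q(Z;Y)\le I(Z;Y)\le Q(Z;Y)/\theta$ for $Z\in\{X,T\}$.*

*Proof.* Fix $y$ and let $\ell=P_{Y|Z}(y|Z)/p_y$ with $Z\sim P_Z$. Then

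$$\mathbb E[\ell]=1,\qquad\mathbb E[\ell\log\ell]=D(P_{Z|y}\|P_Z),\qquad\mathbb E[(\ell-1)^2]=\chi^2(P_{Z|y};P_Z).$$

Lemma 1 gives $\ell\in[\theta,1/\theta]$ for $Z=X$. The same follows for $Z=T$, because $P_{Y|T}(y|t)=\sum_xP_{X|T}(x|t)P_{Y|X}(y|x)$ is an average. On this interval, the functions

$$u\log u-\tfrac\theta2(u-1)^2\qquad\text{and}\qquad\tfrac1{2\theta}(u-1)^2-u\log u$$

are convex, since their second derivatives are $1/u-\theta$ and $1/\theta-1/u$. Both vanish at $1=\mathbb E[\ell]$. By Jensen's inequality, both have nonnegative expectation at $u=\ell$. Averaging over $y$ gives the two inequalities. ∎

**Theorem 1.** *For all $0<\epsilon<c_2$ and all $r>0$,*

$$\Big(1-\frac{\epsilon}{c_2}\Big)^2P_2\ \le\ g\ \le\ \Big(1-\frac{\epsilon}{c_2}\Big)^{-2}P_2.\tag{6}$$

*Proof.* Let $Y$ be the output of a fair mechanism with family $(p_y,L_y)_y$. The family $(p_y,\sqrt\theta L_y)_y$ is also admissible, and we let $Y'$ be the output of its fair mechanism. By (5), $Q(Z;Y')=\theta\,Q(Z;Y)$. Lemma 2, applied to $Y'$ and to $Y$, gives

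$$\theta^2Q(Z;Y)\le I(Z;Y')\le Q(Z;Y),\qquad\theta^2I(Z;Y)\le Q(Z;Y')\le I(Z;Y).$$

The upper bounds with $Z=X$ show that if $Y$ is feasible for one of (2) and (4), then $Y'$ is feasible for the other. The lower bounds with $Z=T$ show that $Y'$ keeps at least a fraction $\theta^2$ of the objective value. Hence $g\ge\theta^2P_2$ and $P_2\ge\theta^2g$. ∎

**Remark 2.** Since $P_2\le\frac12\epsilon^2\|W_T\|^2$, the bound (6) gives

$$|g-P_2|\le\tfrac12\epsilon^2\|W_T\|^2(\theta^{-2}-1)=O(\epsilon^3),\tag{7}$$

uniformly in $r$. This proves [1, Theorem 1] on its whole range. It also covers rates of order $\epsilon^2$ or smaller, where the rate constraint can be active.

**Remark 3.** Dropping $c_1$ can enlarge the range considerably. For fixed alphabets and fixed $P_{S,X}$, the threshold $c_1$ tends to zero as one task label becomes rare, while $c_2$ does not depend on the task.

We now turn to the singular value bounds. The matrix $P_{T|X}P_{S|X}^{-1}$ maps $P_S$ to $P_T$ and preserves the sum of a vector's entries. Equivalently,

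$$W_T\sqrt{P_S}=\sqrt{P_T},\qquad W_T^\top\sqrt{P_T}=\sqrt{P_S};$$

compare [1, Proposition 1] and [9, Lemma 2]. So the symmetric matrix $W_T^\top W_T$ fixes $\sqrt{P_S}$ and preserves its orthogonal complement $\mathcal H$. Let $\sigma^2$ be its largest eigenvalue on $\mathcal H$, with $\sigma\ge0$, and let $v\in\mathcal H$ be any corresponding unit eigenvector.

This covers both cases of [1, Theorem 2]. If $\sigma_{\max}(W_T)>1$, then $\sigma=\sigma_{\max}(W_T)$, and all right singular vectors for this value lie in $\mathcal H$. Otherwise $\sigma_{\max}(W_T)=1$, and $(\sigma,v)$ is the second singular pair, the first being $(1,\sqrt{P_S})$.

**Theorem 2.** *For any $\epsilon,r>0$, let $K$ be the smallest number with $K\ge1$ and $\frac12\epsilon^2\|W_Xv\|^2\le rK^2$. Then*

$$P_2\ge\tfrac12\epsilon^2(\sigma/K)^2,$$

*with equality if $|\mathcal S|=2$ or $K=1$.*

*Proof.* As in [1], take two equiprobable outputs with $L_y=\pm v/K$. This family is feasible for (4) and attains the stated value.

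Conversely, a feasible family has objective at most $\frac12\epsilon^2\sigma^2m$, where $m=\sum_yp_y\|L_y\|^2\le1$. This settles the case $K=1$. If $|\mathcal S|=2$ and $K>1$, every $L_y$ is a multiple of $v$, and $\frac12\epsilon^2\|W_Xv\|^2=rK^2$. The rate constraint then reads $m\le1/K^2$. ∎

**Corollary 1.** *For fixed $r>0$ and any alphabet size, $g=\frac12\sigma^2\epsilon^2+O(\epsilon^3)$ as $\epsilon\to0$.*

*Proof.* For small $\epsilon$ we have $K=1$. Combine Theorem 2 with (7). ∎

## IV. Numerical Example

We show that the order $\epsilon^3$ in (7) is attained.

**Example:** Let $S=X=T$ be uniform on three letters and let $r=\log3$. Then $W_X$ and $W_T$ are identity matrices and $c_2=1/\sqrt3$. For $\epsilon<c_2$ we have $K=1$, so $P_2=\epsilon^2/2$.

Put $a=\epsilon/\sqrt2$, and let $Y$ take values in the same three letters, with

$$P_{Y|X}(y|x)=\begin{cases}(1-2a)/3,&y=x,\\(1+a)/3,&y\ne x.\end{cases}$$

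Each posterior has $\chi^2$-divergence $2a^2=\epsilon^2$ from the prior, and $I(X;Y)\le\log 3$. The mechanism is therefore feasible for (2), and

$$g\ge\tfrac13(1-2a)\log(1-2a)+\tfrac23(1+a)\log(1+a)=P_2+\frac{\epsilon^3}{6\sqrt2}+O(\epsilon^4).$$

At $\epsilon=0.05$, Theorem 1 gives $0.834\le g/P_2\le1.199$, and this mechanism gives $g/P_2\ge1.012$. We have not optimized the constants in (6).

## V. Conclusion

Point-wise parity confines the likelihood ratios of the data, and hence those of every task, to an interval $[\theta,1/\theta]$. On this interval, convexity makes mutual information and its quadratic counterpart agree up to a factor $\theta$. A rescaling accounts for the rate constraint at the cost of one more such factor. This proves the approximation theorem of [1] under one of its two threshold conditions, with an explicit error bound for all rates.
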